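\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Ent}{\mathrm{H}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\JS}{\mathrm{JS}}
\newcommand{\Prob}{\text{\upshape Pr}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Pemp}{\hat P_n}
\newcommand{\dkl}[2]{\mathrm{D}(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\om}{\omega_{\cA}}
\newcommand{\muA}{\mu_{\cA}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}

\title{In the worst case, convexity of a deviation event\\ is worth one letter of a finite alphabet}
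\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditioning $n$ independent draws on their empirical measure makes them dependent.
On a fixed convex set with an interior, their total correlation is $o(n)$.
This paper asks what convexity alone guarantees, on a fixed alphabet of $K\ge3$ letters, when the set may change with $n$.
Over all populations and convex sets, the largest total correlation is $n\log(K-1)+O(1)$, with an added $\frac14\log n$ when $K=3$.
Over arbitrary sets it is $(n-1)\log K$.
For a fixed population of full support and a given limiting exponent per draw, we find every limit of the conditioned marginal.
Convex sets reach all the limits that arbitrary sets reach, except those in one explicit open simplex.
That simplex is nonempty exactly when the exponent lies in an explicit window and an explicit matrix has spectral radius below one.
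It is empty at every exponent if the likeliest letter is at least as likely as the two rarest together.
A form of Gibbs conditioning survives with no regularity assumption: on every convex set the empirical measure concentrates near at most $2^{K-1}$ points.
In the finite-sample form of this statement the count is sharp within a factor of two.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The Gibbs conditioning principle describes a sample from a population $P$ whose empirical measure $\Pemp$ is known to lie in a convex set $\cA$.
If the set is fixed and regular enough, the draws behave in the limit like independent draws from the information projection of $P$ onto $\cA$ \cite{csiszar1984,vancampenhout1981}.
At finite $n$ the departure from independence is a term in the exponent of the event.
With $\muA$ the conditioned law of the sample and $\om$ its one-coordinate marginal,
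\begin{equation}
\label{eq:split}
  -\log\Prob_P(\Pemp\in\cA) \;=\; n\,\dkl{\om}{P}+\TC(\cA),
  \qquad \TC(\cA):=\dkl{\muA}{\om^{\otimes n}}
\end{equation}
The total correlation $\TC(\cA)$ is the dependence that the event creates.

Balsubramani \cite{source} uses this identity of Csisz\'ar \cite{csiszar1984} to compare geometries.
In that account a union of separated modes has dependence of order $n$.
A convex set on $K$ letters has dependence at most $K\log(n+1)$ plus a rounding term, which is $n$ times the amount by which the best type in the set misses the rate of the projection \cite[Corollary~4.2]{source}.
The rounding term is not bounded there in general.
This leaves a question: at a given sample size, which values of the terms of \eqref{eq:split} does convexity rule out?

A small example shows that the rounding term can dominate.
Let $P$ be uniform on three letters and let $n=2m+1$.
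Give the letters the scores $m+1$, $m$ and $0$, and condition the total score to equal $m(m+1)$.
This is one linear equation in $\Pemp$.
Its only solutions are the count vectors $(m,0,m+1)$ and $(0,m+1,m)$, which are equally likely.
The distributions between them satisfy the equation and have smaller rate, but no sample realizes them.
The exponent is $n\log\frac32+o(n)$ and the dependence is $\frac n2\log2+o(n)$, about $85$ percent of it.

This paper determines how far the effect goes.
Section~\ref{sec:uniform} gives results that hold for all populations at once.
The largest dependence of a convex event is found up to a bounded error (Theorem~\ref{thm:max}).
Its leading term is $n\log(K-1)$, the value for arbitrary events on an alphabet with one letter fewer.
A convex event has at most $2^{K-1}$ modes (Theorem~\ref{thm:modes}), and a single linear equation can have exponentially many in $K$ (Proposition~\ref{prop:many}).

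Section~\ref{sec:fixed} fixes the population and prescribes the exponent to be $nr+o(n)$.
The limiting marginals of arbitrary events are the mixtures of $K$ distributions at relative entropy $r$ from $P$.
Those of convex events are exactly the mixtures of $K-1$ such distributions (Theorem~\ref{thm:attain}).
The difference between the two sets is empty or an open simplex, and a spectral radius decides which (Theorem~\ref{thm:hollow}).
For many populations it is empty at every $r$.
For them, the exponent, the marginal and the dependence of any sequence of events are matched to leading order by convex events.

The convex sets that do this are thin and change with $n$.
Section~\ref{sec:classical} shows that thinness is necessary, and that a single equation needs integer coefficients of order $n$ to create dependence of order $n$.
Section~\ref{sec:related} gives the sources of the tools, and Appendix~\ref{app:proofs} contains the proofs.

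\section{Setup}
\label{sec:setup}

\subsection{Types and their probabilities}

The alphabet is $\cX=\{1,\ldots,K\}$, and every population $P$ has full support.
Distributions are vectors in $\mathbb{R}^K$, $\delta_x$ is the point mass at $x$, and $\|\cdot\|$ is the $\ell_1$ norm.
The rate of a distribution $t$ is $I(t):=\dkl{t}{P}$, a continuous and strictly convex function.
A type is a distribution $t$ whose count vector $N=nt$ has integer entries.
Every distribution is within $K/n$ of a type.
Every set $\cA$ below contains a type, and $L(\cA):=-\log\Prob_P(\Pemp\in\cA)$ is its exponent.
The marginal $\om$ is the mean of $\Pemp$ under $\muA$.

Write $\TC(t)$ for the dependence of the event $\{\Pemp=t\}$.
By \eqref{eq:split} and Stirling's formula,
\begin{equation}
\label{eq:type}
  \Prob_P(\Pemp=t)=e^{-nI(t)-\TC(t)},\qquad
  \TC(t)=\frac12\sum_x\log\max\{N(x),1\}-\frac12\log n+O(1)
\end{equation}
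The quantity $\TC(t)$ does not depend on $P$, and the error term is bounded in terms of $K$.
There are at most $(n+1)^K$ types, and $0\le\TC(t)\le K\log(n+1)$ \cite{cover2006}.
So if $r_\cA$ is the least rate of a type in $\cA$, then for all $s\ge0$
\begin{equation}
\label{eq:tail}
  |L(\cA)-nr_\cA|\le K\log(n+1),\qquad
  \muA\bigl(I(\Pemp)\ge r_\cA+s\bigr)\le(n+1)^{2K}e^{-ns}
\end{equation}

\subsection{Empty simplices}

An \emph{empty simplex} is the convex hull of affinely independent types $t_1,\ldots,t_m$ that contains no other type.
For a probability vector $\lambda$ and $\omega=\sum_j\lambda_jt_j$, the Jensen--Shannon divergence is
\[
  \JS_\lambda(t_1,\ldots,t_m):=\sum_j\lambda_j\dkl{t_j}{\omega}
  =\Ent(\omega)-\sum_j\lambda_j\Ent(t_j)=\sum_j\lambda_jI(t_j)-I(\omega)
\]
where $\Ent$ is entropy.
It lies between $0$ and $\Ent(\lambda)$.
For any types $t_1,\ldots,t_m$ set
\begin{equation}
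\label{eq:F}
  F(\lambda):=n\,\JS_\lambda(t_1,\ldots,t_m)+\sum_j\lambda_j\TC(t_j)
\end{equation}
The population does not enter $F$.

\section{Results uniform in the population}
\label{sec:uniform}

In this section the implied constants depend only on $K$.

\subsection{The largest dependence of a convex event}

The first step replaces a convex set by an empty simplex and removes the population.

\begin{proposition}[Reduction to an empty simplex]
\label{prop:reduce}
\leavevmode
\begin{enumerate}
  \item[(i)] If $\om=\sum_j\lambda_jt_j$ is a mixture of types in $\cA$, then $\TC(\cA)\le F(\lambda)$.
  If $\cA$ is convex, there is such a mixture over the vertices of an empty simplex.
  \item[(ii)] Suppose the types $t_1,\ldots,t_m$ in $\cA$ are affinely independent, and let $\lambda$ be a positive probability vector.
  Some population gives them the conditional probabilities $\lambda$, and under it $\TC(\cA)=F(\lambda)-\Ent(\lambda)$.
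\end{enumerate}
\end{proposition}

Without convexity, $\TC(\cA)=n\Ent(\om)-\Ent(\muA)\le(n-1)\Ent(\om)\le(n-1)\log K$.
Equality holds for the event that all draws from the uniform population agree.

\begin{theorem}[One letter fewer]
\label{thm:max}
Fix $K\ge2$.
With the supremum taken over all populations and all convex sets at sample size $n$,
\begin{equation}
\label{eq:max}
  \sup_{P,\,\cA}\TC(\cA)=n\log(K-1)+c_K\log n+O(1),\qquad
  c_K=\begin{cases}1/2&K=2\\ 1/4&K=3\\ 0&K\ge4\end{cases}
\end{equation}
The same formula holds when $\cA$ is restricted to sets defined by one linear equation.
\end{theorem}

An empty simplex with $K$ vertices is so flat that one vertex can be removed at a bounded cost in $F$.
This accounts for the leading term.
For $K\ge4$ an extremal event is
\begin{equation}
\label{eq:coprime}
  \sum_{j=1}^{K-1}\frac{N(j)}{m_j}=d,\qquad m_1,\ldots,m_{K-1}\ \text{pairwise coprime}
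\end{equation}
with $d=1$ and every $m_j$ just below $n$.
The equation forces the sample to choose one of the first $K-1$ letters and repeat it almost $n$ times.
The last letter takes up the remainder.

\subsection{The number of modes}

Convexity does not make the dependence small, but it does limit its form.

\begin{theorem}[Gibbs conditioning on any convex set]
\label{thm:modes}
For every $n$, $P$ and convex $\cA$, there is a set $C$ of at most $2^{K-1}$ types in $\cA$ such that for all $\varepsilon>0$
\begin{equation}
\label{eq:modes}
  \muA\Bigl(\min_{t\in C}\|\Pemp-t\|\ge\varepsilon\Bigr)\le(n+1)^{2K}e^{-n\varepsilon^2/8}
\end{equation}
\end{theorem}

Along any sequence of populations and convex sets, every weak limit of the conditioned law of $\Pemp$ is therefore supported on at most $2^{K-1}$ points.
By exchangeability \cite{diaconis1980}, every limit law of a fixed number of draws is a mixture of at most $2^{K-1}$ product laws.

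\begin{proposition}[Many modes]
\label{prop:many}
Let $K\ge3$ and let $P$ be uniform.
\begin{enumerate}
  \item[(i)] For all large $n$ some convex set contains exactly $2^{K-2}$ types, at mutual distance at least $n^{-0.45}$, whose conditional probabilities all tend to $2^{-(K-2)}$.
  \item[(ii)] For $1\le d\le K-2$, there are sets of the form \eqref{eq:coprime} on which the conditioned law of $\Pemp$ converges to the uniform law on $\binom{K-1}{d}$ distinct points.
\end{enumerate}
\end{proposition}

At $\varepsilon=\frac12n^{-0.45}$ the right side of \eqref{eq:modes} tends to zero.
Part (i) thus shows that the count in Theorem~\ref{thm:modes} cannot be lowered below $2^{K-2}$.
The largest number of modes that stay a fixed distance apart lies between $\binom{K-1}{\lfloor(K-1)/2\rfloor}$ and $2^{K-1}$.
We do not determine that number exactly.

\section{Results for a fixed population}
\label{sec:fixed}

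Throughout this section $K\ge3$ and $P$ does not change with $n$.

\subsection{The attainable marginals}

Sets $\cA_n$, defined for all large $n$, \emph{attain} the pair $(r,\omega)$ if $L(\cA_n)/n\to r$ and $\omega_{\cA_n}\to\omega$.
By \eqref{eq:split} the pair determines the limiting dependence,
\begin{equation}
\label{eq:limit-tc}
  \TC(\cA_n)/n\longrightarrow r-I(\omega)
\end{equation}
Let $S_r:=\{t:I(t)=r\}$ be the relative-entropy sphere.
Write $\conv_m(S)$ for the set of mixtures of at most $m$ points of a set $S$ of distributions.
Carath\'eodory's theorem gives $\conv_K(S)=\conv(S)$.

\begin{theorem}[One mode fewer]
\label{thm:attain}
Let $r\ge0$ and let $\omega$ be a distribution.
\begin{enumerate}
  \item[(i)] Some sequence of sets attains $(r,\omega)$ if and only if $\omega\in\conv_K(S_r)$.
  \item[(ii)] Some sequence of convex sets attains $(r,\omega)$ if and only if $\omega\in\conv_{K-1}(S_r)$.
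\end{enumerate}
Both conditions remain necessary when the limits are taken along a subsequence of sample sizes.
\end{theorem}

The main work is sufficiency in (ii).
The population is no longer available to adjust the weights of the modes, and a bounded change in a count vector typically changes its probability by a constant factor.
The types must be placed so that their log-probabilities are correct to $o(1)$ while their convex hull stays empty.

\begin{proposition}[Prescribed modes and weights]
\label{prop:realize}
Let $t_1,\ldots,t_m\in S_r$ be affinely independent, and let $\lambda$ be a positive probability vector.
For all large $n$ there are types $t_{1,n},\ldots,t_{m,n}$ with
\[
  t_{j,n}\longrightarrow t_j,\qquad
  \frac{\Prob_P(\Pemp=t_{j,n})}{\sum_i\Prob_P(\Pemp=t_{i,n})}\longrightarrow\lambda_j
\]
If $m\le K-1$, they can be chosen to be the vertices of an empty simplex.
\end{proposition}

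The proof slides each count vector along an integer direction tangent to the sphere.
The probability varies slowly in that direction, so many consecutive positions have the right weight.
A sieve finds one of them that keeps the simplex empty.

\subsection{The excluded simplex}

By Theorem~\ref{thm:attain}, the marginals that convexity rules out at exponent $r$ form the set
\[
  \cH_r:=\conv_K(S_r)\setminus\conv_{K-1}(S_r)
\]
Its description depends on whether $r$ lies in the window
\begin{equation}
\label{eq:window}
  \max_xP(x)\;\le\;e^{-r}\;<\;\min_{x\ne y}\,[P(x)+P(y)]
\end{equation}
Fix $y\ne x$.
As $s$ runs over $[0,P(x)/P(y)]$, the rate of $(\delta_y+s\delta_x)/(1+s)$ decreases strictly from $-\log P(y)$ to $-\log[P(x)+P(y)]$.
In the window it therefore equals $r$ at exactly one such $s$, which we call $M_r(y,x)$.
With $M_r(x,x):=0$ this defines a nonnegative $K\times K$ matrix.

\begin{theorem}[What convexity excludes]
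\label{thm:hollow}
If \eqref{eq:window} fails, then $\cH_r$ is empty.
If \eqref{eq:window} holds, then $\conv_K(S_r)=\{t:I(t)\le r\}$ and
\begin{equation}
\label{eq:hollow}
  \cH_r=\Bigl\{t:\ t(x)>\sum_yt(y)\,M_r(y,x)\ \text{ for every }x\Bigr\}
\end{equation}
This set is nonempty if and only if $M_r$ has spectral radius below one.
It is then the open simplex whose vertices are the rows of $(\mathrm{Id}-M_r)^{-1}$, each normalized to sum to one.
\end{theorem}

The window is empty when the likeliest letter is at least as likely as the two rarest together.
This covers $(0.5,0.3,0.2)$ and $(0.4,0.3,0.2,0.1)$, the skewed populations of the regime map in \cite{source}.
For such a population, every pair attained by any sets is attained by convex sets.

\subsection{The uniform population}

On the uniform population a symmetric event has $\om=P$, so its whole exponent is dependence \cite[Proposition~3.4]{source}.
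Convex events match this in the limit up to a critical exponent, and not beyond it.
Let $h$ be the binary entropy function.

\begin{corollary}[The critical exponent]
\label{cor:uniform}
Let $P$ be uniform and $0\le r\le\log K$.
Over convex sets with $L(\cA_n)/n\to r$, the largest limit of $\TC(\cA_n)/n$ is
\[
  \begin{cases}
    r&\text{if }r\le(1-1/K)\log(K-1)\\
    (1-a)\log(K-1)&\text{if }r=\log K-h(a)\text{ with }0\le a\le1/K
  \end{cases}
\]
In the second case $\cH_r=\{t:\min_xt(x)>a\}$.
\end{corollary}

The two cases meet at $a=1/K$.
Beyond that point a convex event has to deplete some letter: its limiting marginal gives that letter probability at most $a$.

\section{Classical results as special cases}
\label{sec:classical}

The classical conclusion $\TC(\cA_n)=o(n)$ returns once the sets are thick on the scale of the types.
Fix $P$, and suppose the convex set $\cA_n$ contains a ball of radius $\rho_n$ in the affine hull of the distributions, with $n\rho_n\to\infty$.
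The marginal $\omega_{\cA_n}$ lies in $\cA_n$.
Shrinking the ball toward it by the factor $K/(n\rho_n)$ gives a ball of radius $K/n$ inside $\cA_n$.
That ball contains a type $t$ within $2K/(n\rho_n)$ of $\omega_{\cA_n}$.
By \eqref{eq:split}, \eqref{eq:type} and the uniform continuity of $I$,
\[
  \TC(\cA_n)\le n\,[I(t)-I(\omega_{\cA_n})]+K\log(n+1)=o(n)
\]
A fixed convex set with an interior is the case of constant $\rho_n$.

A set defined by a nontrivial equation has no thickness.
The size of the coefficients then takes its place.

\begin{proposition}[Integer scores]
\label{prop:height}
Let $\ell:\cX\to\{0,\ldots,B\}$ with $B\ge1$, and let $\cA=\{t:\ip{\ell}{t}=c\}$.
For every $P$ and $n$,
\[
  \TC(\cA)\le2BK^2\log K+K\log(n+1)
\]
For $K=3$ and $2\le B\le n$, some such set and some population have $\TC(\cA)\ge(B-2)\log2$.
\end{proposition}

On a fixed alphabet, conditioning on a sum of integer scores of size $o(n)$ thus creates dependence $o(n)$, uniformly in the population and in the value of the sum.
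The example of Section~\ref{sec:intro} has scores of size about $n/2$.

\section{Relation to existing results}
\label{sec:related}

\paragraph{The split and its bounds.}
The closest work is \cite{source}.
It bounds the dependence of a convex set through the rounding term, and it obtains dependence of order $n$ from nonconvex sets.
The formula for $\TC(\cA)$ in Proposition~\ref{prop:reduce}(ii) is its partition identity \cite[Theorem~3.5]{source} with single types as the pieces.
The results here are consistent with its bound and show how much dependence the rounding term allows.

\paragraph{Conditional limit theorems.}
The theorems of \cite{csiszar1984,vancampenhout1981,dembo1996} assume regularity of the constraint and have one product law as their limit.
Fixed equality constraints on lattice statistics are treated in \cite{grunwald2008}.
The explicit bounds of \cite{oikonomou2016} give the constraints a tolerance.
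Mixture limits are known for nonconvex sets \cite{grendar2006}.
For unbounded heavy-tailed scores, two mechanisms of deviation can also coexist on a half-space \cite{berger2023}.
The modes here have a different origin, since they occur on a fixed finite alphabet and are separated only by the absence of types between them.

\paragraph{Lattice points.}
The proof of Theorem~\ref{thm:modes} uses the parity argument familiar from the theorem of Doignon, Bell and Scarf \cite{doignon1973,bell1977,scarf1977}.
Empty lattice simplices are surveyed in \cite{sebo1999}.
The flatness used for Theorem~\ref{thm:max} is an elementary case of the principle that a convex body without interior lattice points is thin \cite{kannan1988}.
Fewer than $d$ random vectors in $\mathbb{Z}^d$ extend to a basis with positive probability \cite{elizalde2007}.
Lemma~\ref{lem:sieve} is a local form of this fact, proved with Legendre's sieve.
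The zero-sum bound in the proof of Proposition~\ref{prop:height} is standard for primitive partition identities \cite{diaconis1996}.

\paragraph{Convex hulls.}
The first statement of Theorem~\ref{thm:hollow} rests on the Fenchel--Bunt refinement of Carath\'eodory's theorem \cite[Theorem~18]{eggleston1958}.
Points that need the full Carath\'eodory number are studied for general compact sets in \cite{hanner1951}.
Equation~\eqref{eq:hollow} computes them for the relative-entropy sphere.

\appendix

\section{Proofs}
\label{app:proofs}

Differences of count vectors lie in the lattice $\Lambda:=\{v\in\mathbb{Z}^K:\sum_xv(x)=0\}$.
We identify it with $\mathbb{Z}^{K-1}$ through the basis $e_i:=\delta_i-\delta_K$.
Vectors $b_1,\ldots,b_s\in\Lambda$ form a \emph{primitive system} if they are linearly independent modulo every prime.
Every point of $\Lambda$ in their real span is then an integer combination of them.
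Indeed its coefficients are rational, and a prime dividing their least common denominator would give a dependence modulo that prime.

\begin{lemma}
\label{lem:js}
If distributions $t_1,\ldots,t_m$ satisfy $\sum_x\min_jt_j(x)\ge1-\eta$, then $\JS_\lambda(t_1,\ldots,t_m)\le\eta\,\Ent(\lambda)$.
\end{lemma}

\begin{lemma}
\label{lem:coprime}
For every large $z$ there are $K-1$ pairwise coprime integers $m_j$ in $[z-K\cdot K!,\,z]$.
For pairwise coprime $m_j$ and an integer $d$, a count vector solves \eqref{eq:coprime} exactly when $N(j)=k_jm_j$ for $j<K$, with nonnegative integers $k_j$ of sum $d$.
\end{lemma}

\begin{lemma}
\label{lem:local}
Fix $P$ and a distribution $t$ of full support, and let $g=\log(t/P)$.
Uniformly over count vectors $N=nt+u$ with $\|u\|\le n^{0.6}$,
\[
  \log\Prob_P(n\Pemp=N)=-nI(t)-\frac{K-1}{2}\log(2\pi n)-\frac12\sum_x\log t(x)-\ip{g}{u}-\frac1{2n}\sum_x\frac{u(x)^2}{t(x)}+o(1)
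\]
\end{lemma}

\begin{lemma}
\label{lem:sieve}
Let $n$ be large in terms of $K$.
Let $b_1,\ldots,b_s,a,v\in\Lambda$ have norm at most $2n$, where $b_1,\ldots,b_s$ is a primitive system, possibly empty.
Suppose $b_1,\ldots,b_s,a',v$ are linearly independent over $\mathbb{R}$ for every $a'\in\Lambda$ with $\|a'-a\|\le2Kn^{0.1}$.
Then for one such $a'$, every interval of length $n^{0.1}$ contains an integer $k$ for which $b_1,\ldots,b_s,a'+kv$ is a primitive system.
\end{lemma}

\subsection{Proofs of the lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:js}]
We may take $0<\eta<1$.
Write $t_j=(1-\eta)s+\eta s_j$ with distributions $s$ and $s_j$.
Joint convexity of relative entropy gives $\JS_\lambda(t_1,\ldots,t_m)\le\eta\,\JS_\lambda(s_1,\ldots,s_m)\le\eta\,\Ent(\lambda)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coprime}]
Take $K-1$ consecutive terms of the progression $1+K!\,\mathbb{Z}$ in the interval.
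A prime dividing two of them divides $i\cdot K!$ for some $0<i<K$.
It therefore divides $K!$, and so it divides neither term.
For the second claim, multiply \eqref{eq:coprime} by $\prod_im_i$ and reduce modulo $m_j$.
This shows that $m_j$ divides $N(j)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
By Stirling's formula the probability is $(1+o(1))\,e^{-nI(N/n)}(2\pi n)^{-(K-1)/2}\prod_xt(x)^{-1/2}$.
Expand $nI(t+u/n)$ to second order.
The remainder is $O(\|u\|^3/n^2)=O(n^{-0.2})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sieve}]
Call a prime $p$ \emph{bad} for $u\in\Lambda$ if $u$ lies in the span of $b_1,\ldots,b_s$ modulo $p$.
The system $b_1,\ldots,b_s,u$ is primitive exactly when no prime is bad for $u$.
We first prove the following claim.
\begin{quote}
For $u,w\in\Lambda$ and an integer $1\le q\le n^{2K}$, every interval of length $n^{0.1}$ contains an integer $k$ such that any prime divisor of $q$ that is bad for $u+kw$ is bad for both $u$ and $w$.
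\end{quote}
If $p$ is not bad for both, the integers $k$ for which it is bad for $u+kw$ fill at most one residue class modulo $p$.
Let $\nu$ be the number of prime divisors of $q$.
By inclusion and exclusion, at least $n^{0.1}2^{-\nu}-2^\nu$ integers of the interval avoid all these classes.
The divisor bound gives $2^\nu=n^{o(1)}$ uniformly in $q$, so this number is positive.
This proves the claim.

Let $q_1$ be the absolute value of a nonzero maximal minor of $(b_1,\ldots,b_s,v)$.
Then $q_1\le n^{2K}$, and every prime bad for $v$ divides $q_1$.
Starting from $a_0=a$, apply the claim with $q=q_1$ to choose $a_i=a_{i-1}+k_ie_i$ with $0\le k_i\le n^{0.1}$, for $i=1,\ldots,K-1$.
Put $a'=a_{K-1}$, so that $\|a'-a\|\le2Kn^{0.1}$.
By downward induction on $i$, a prime divisor of $q_1$ that is bad for $a'$ is bad for every $e_i$.
That is impossible, because $s<K-1$.
Hence no prime is bad for both $a'$ and $v$.

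Let $q_2\le n^{2K}$ be the absolute value of a nonzero maximal minor of $(b_1,\ldots,b_s,a',v)$.
A prime that is bad for any $a'+kv$ makes these vectors dependent, so it divides $q_2$.
The claim with $u=a'$, $w=v$ and $q=q_2$ now gives, in any interval of length $n^{0.1}$, an integer $k$ for which no prime is bad for $a'+kv$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:uniform}}

\begin{proof}[Proof of Proposition~\ref{prop:reduce}]
(i) Each $t_j$ lies in $\cA$, so $L(\cA)\le nI(t_j)+\TC(t_j)$ by \eqref{eq:type}.
Average over $\lambda$ and subtract $nI(\om)$ to get $\TC(\cA)\le F(\lambda)$.

The marginal is a mixture of types in $\cA$, so it lies in a simplex whose vertices are types in $\cA$.
Choose such a simplex with the fewest types.
Suppose it contains a type $u$ other than its vertices.
Then $u\in\cA$ by convexity.
The simplex is covered by the simplices in which $u$ replaces one vertex at which $u$ has a positive barycentric coordinate.
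One of these contains $\om$, and it has fewer types because it omits the replaced vertex.
So the chosen simplex is empty.

(ii) The count vectors $N_j=nt_j$ are affinely independent with equal sums, hence linearly independent.
Let $W_j$ be the number of samples of type $t_j$.
Solve $\ip{\theta}{N_j}=\log(\lambda_j/W_j)$ for $\theta\in\mathbb{R}^K$, and take $P\propto e^\theta$.
Then $\Prob_P(\Pemp=t_j)$ is proportional to $\lambda_j$, so $L(\cA)=nI(t_j)+\TC(t_j)+\log\lambda_j$ for each $j$.
Average over $\lambda$ and subtract $nI(\om)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
We may take $n$ large.
For the upper bound, Proposition~\ref{prop:reduce}(i) leaves us to bound $F(\lambda)$ for an empty simplex with $m\le K$ vertices and positive weights.

\emph{Removing a vertex.}
Suppose $m=K$.
Let $u$ be a type within $K/n$ of the centroid, and let $\gamma$ be its barycentric coordinates.
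Since $u$ is a vertex or lies outside the simplex, some $\gamma_j\le0$.
The vector $c$ with entries $c_j=\gamma_j-1/K$ therefore satisfies
\[
  \sum_jc_j=0,\qquad\|c\|\ge2/K,\qquad\Bigl\|\sum_jc_jt_j\Bigr\|\le K/n
\]
The line $\lambda+\mathbb{R}c$ meets the set of probability vectors in a segment whose endpoints $\lambda^\pm$ each have a zero entry.
Write $\lambda=\alpha\lambda^++(1-\alpha)\lambda^-$ and $\omega^\pm=\sum_j\lambda^\pm_jt_j$.
Because $\|\lambda^+-\lambda^-\|\le2$, we have $\lambda^+-\lambda^-=sc$ with $|s|\le K$, and so $\|\omega^+-\omega^-\|\le K^2/n$.
The function $F$ is $n\Ent(\sum_j\lambda_jt_j)$ plus a linear function of $\lambda$.
Hence, by Lemma~\ref{lem:js},
\[
  F(\lambda)=\alpha F(\lambda^+)+(1-\alpha)F(\lambda^-)+n\,\JS_{(\alpha,1-\alpha)}(\omega^+,\omega^-)\le\max F(\lambda^\pm)+K^2
\]
A face of an empty simplex is empty, so we may assume $m\le K-1$.
For $K=2$ this leaves a single type, and \eqref{eq:type} gives $F\le\frac12\log n+O(1)$.

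\emph{At most $K-1$ vertices.}
Let $K\ge3$, $N_j=nt_j$ and $\omega=\sum_j\lambda_jt_j$.
Then
\[
  n\,\JS_\lambda=n\Ent(\lambda)-T,\qquad
  T:=\sum_{j,x}\lambda_jN_j(x)\log\frac{n\omega(x)}{\lambda_jN_j(x)}
\]
and every term of $T$ is nonnegative.
We may assume $F(\lambda)\ge n\log(K-1)$.
Since $\TC(t_j)=O(\log n)$, this gives $n[\log(K-1)-\Ent(\lambda)]+T=O(\log n)$.
Therefore $m=K-1$ and $T=O(\log n)$, and Pinsker's inequality gives
\begin{equation}
\label{eq:weights}
  \lambda_j=\frac1{K-1}+O\Bigl(\sqrt{\frac{\log n}{n}}\Bigr)
\end{equation}

Give each letter $x$ an \emph{owner}, an index $j$ that maximizes $\lambda_jN_j(x)$.
Call $(j,x)$ \emph{foreign} if $j$ is not the owner of $x$.
A foreign pair contributes at least $\lambda_jN_j(x)\log2$ to $T$, so its count is $O(\log n)$.
Every index thus owns a letter.
One index, say $1$, owns two letters, and the others own one each.
Let $k$ be the smaller of the two counts of $N_1$ on its own letters, or $k=1$ if that count is zero.
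Apply \eqref{eq:type}, and on the foreign pairs use $\frac12\log\max\{z,1\}\le\frac14z\log2+O(1)$.
This gives $\sum_j\lambda_j\TC(t_j)\le\frac12\lambda_1\log k+\frac14T+O(1)$.
With \eqref{eq:weights},
\begin{equation}
\label{eq:near-max}
  F(\lambda)\le n\log(K-1)+\frac{\log k}{2(K-1)}-\frac34T+O(1)
\end{equation}
For $K=3$ the upper bound follows from $k\le n$.

Let $K\ge4$.
The types $t_2$ and $t_3$ are not both point masses, since the segment between two point masses contains other types.
So some foreign pair $(j,x)$ has $N_j(x)\ge1$.
Suppose $k>1$, and let $i$ be the owner of $x$.
Then $N_i(x)\ge k$: this holds by definition if $i=1$, and otherwise $N_i(x)=n-O(\log n)\ge n/2\ge k$.
The function $z\mapsto z\log(1+b/z)$ is increasing for $b>0$, so the term of $(j,x)$ gives
\[
  T\ge\lambda_j\log\Bigl(1+\frac{\lambda_ik}{\lambda_j}\Bigr)\ge\frac{\log k}{K-1}-O(1)
\]
The resulting bound on $T$ is trivial for $k=1$.
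Substituting it in \eqref{eq:near-max} gives $F(\lambda)\le n\log(K-1)+O(1)$.

\emph{Lower bounds.}
For $K=2$ take the equation $N(1)=\lfloor n/2\rfloor$ and use \eqref{eq:type}.
For $K=3$ choose $k$ coprime to $n$ with $|k-n/2|\le2$; one of $(n-1)/2$, $n/2-1$ and $n/2-2$ serves.
The equation $(n-k)N(2)=kN(3)$ has the solutions $(n,0,0)$ and $(0,k,n-k)$ only.
Their supports are disjoint, so Proposition~\ref{prop:reduce}(ii) with equal weights gives dependence $n\log2+\frac14\log n+O(1)$.

For $K\ge4$ take \eqref{eq:coprime} with $d=1$ and the integers of Lemma~\ref{lem:coprime} at $z=n$.
Its solutions are the affinely independent vectors $N_j=m_j\delta_j+(n-m_j)\delta_K$.
In the sum
\begin{equation}
\label{eq:js-letters}
  n\,\JS_\lambda=\sum_x\sum_j\lambda_jN_j(x)\log\frac{N_j(x)}{n\omega(x)}
\end{equation}
each letter contributes a nonnegative amount, by Jensen's inequality.
At equal weights the letter $j<K$ contributes $m_j\log(K-1)/(K-1)$.
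Proposition~\ref{prop:reduce}(ii) therefore gives dependence at least $n\log(K-1)-O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:modes}]
Sort the types in $\cA$ by the parities of their counts.
The counts sum to $n$, so there are at most $2^{K-1}$ classes.
Let $C$ contain one type of least rate from each nonempty class.
Take a type $t\in\cA$ and the member $t'$ of $C$ in its class.
Their midpoint is a type, and it lies in $\cA$.
By Pinsker's inequality,
\[
  I(t)\ge\frac{I(t)+I(t')}2=I\Bigl(\frac{t+t'}2\Bigr)+\JS_{(1/2,1/2)}(t,t')\ge r_\cA+\frac{\|t-t'\|^2}8
\]
Apply \eqref{eq:tail} with $s=\varepsilon^2/8$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:many}]
(i) The vectors $v_i=\delta_1+\cdots+\delta_i-i\delta_{i+1}$, for $i<K$, are orthogonal and lie in $\Lambda$.
Put $R=\lfloor n^{0.55}\rfloor$.
For $i=1,\ldots,K-2$ in turn, apply Lemma~\ref{lem:sieve} with $a=Rv_i$, $v=v_{K-1}$ and the interval $[0,n^{0.1}]$.
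The independence hypothesis holds because $n^{0.1}=o(R)$.
We obtain a primitive system $b_i=Rv_i+O(n^{0.1})$.

Let $N_0$ be a count vector within $O(1)$ of $nP-\frac12\sum_ib_i$, and let $n\cA_n=N_0+\sum_i[0,1]\,b_i$.
By primitivity the count vectors in this parallelepiped are its $2^{K-2}$ vertices.
They have the form $nP+u$ with $u=\frac R2\sum_i\pm v_i+O(n^{0.1})$, so they are at least $n^{0.55}$ apart for large $n$.
By orthogonality, $\sum_xu(x)^2$ is the same at all vertices up to $O(n^{0.65})$.
Lemma~\ref{lem:local} at $t=P$, where $g=0$, shows that the ratios of their probabilities tend to one.

(ii) Take the integers of Lemma~\ref{lem:coprime} at $z=n/(d+1)$.
The solutions of \eqref{eq:coprime} are indexed by nonnegative integers $k_j$ of sum $d$, and each has $N(K)=n/(d+1)+O(1)$.
Their probabilities are proportional to their multinomial coefficients.
A solution with all $k_j\le1$ has $d+1$ nonzero counts, each $n/(d+1)+O(1)$.
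By Stirling's formula these coefficients are asymptotically equal and of size $(d+1)^{n-o(n)}$.
Every other solution uses at most $d$ letters, so its coefficient is at most $d^n$.
The limit is thus uniform over $\binom{K-1}{d}$ points, each the uniform distribution on the letter $K$ and $d$ others.
\end{proof}

\subsection{Proofs for Section~\ref{sec:fixed}}

In this subsection the implied constants may depend on $P$ and on the chosen points and weights.

\begin{proof}[Proof of Proposition~\ref{prop:realize}]
The case $m=1$ is immediate.
Let $m\ge2$, so that $r>0$.

\emph{Rational tangents.}
By a diagonal argument, it suffices to prove the statement for tuples arbitrarily close to $(t_1,\ldots,t_m)$ that lie on a common sphere.
Affine independence survives small perturbations.
First move each $t_j$ toward $P$ until it reaches a slightly smaller sphere, whose radius we again call $r$.
Now each $t_j$ has full support, and $g_j:=\log(t_j/P)$ is not constant.

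Write $Q_\gamma$ for the distribution proportional to $Pe^\gamma$.
The function $s\mapsto I(Q_{sg_j})$ is strictly increasing for $s>0$ and equals $r$ at $s=1$.
So for a rational vector $\gamma$ close to $g_j$, some $s$ close to one has $I(Q_{s\gamma})=r$.
Replace $t_j$ by this $Q_{s\gamma}$ and update $g_j$.
The tangent space
\[
  V_j:=\Bigl\{v:\sum_xv(x)=0,\ \ip{g_j}{v}=0\Bigr\}
\]
has dimension $K-2\ge1$ and is now spanned by vectors of $\Lambda$.
Fix a nonzero $v_j\in V_j\cap\Lambda$.

When $m\le K-1$, choose $v_j$ outside the space $W$ spanned by the differences $t_i-t_1$.
This is possible.
We have $\dim W\le K-2$, so $V_j\subseteq W$ would force $V_j=W$.
But for $i\ne j$ the equality $I(t_i)=I(t_j)$ gives $\ip{g_j}{t_i-t_j}=-\dkl{t_i}{t_j}\ne0$.

\emph{Setting one weight.}
Note that $\ip{g_j}{P-t_j}=-\dkl{P}{t_j}-\dkl{t_j}{P}<0$.
Let $N_j^0$ be a count vector within $O(1)$ of $nt_j+C_1n^{0.1}(P-t_j)$.
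If the constant $C_1$ is large enough, every count vector $N'$ within $2Kn^{0.1}$ of $N_j^0$ satisfies
\[
  n^{0.1}\le y:=-\ip{g_j}{N'-nt_j}=O(n^{0.1})
\]
Fix any such $N'$.
Put $\sigma_j=\sum_xv_j(x)^2/t_j(x)$ and $\beta_n=-nr-\frac{K-1}2\log(2\pi n)$.
For integers $k=O(n^{0.55})$, Lemma~\ref{lem:local} and $\ip{g_j}{v_j}=0$ give
\[
  \log\Prob_P(n\Pemp=N'+kv_j)=\beta_n-\frac12\sum_x\log t_j(x)+y-\frac{\sigma_jk^2}{2n}+o(1)
\]
Without its error term, the right side equals $\beta_n+\log\lambda_j$ at a real $k_0>0$ of order $n^{0.55}$.
It changes by $O(n^{-0.35})$ as $k$ runs over $[k_0,k_0+n^{0.1}]$.
Hence for every integer $k$ in that interval, $N_j:=N'+kv_j$ satisfies
\begin{equation}
\label{eq:tuned}
  N_j=nt_j+O(n^{0.55}),\qquad\log\Prob_P(n\Pemp=N_j)=\beta_n+\log\lambda_j+o(1)
\end{equation}
uniformly in the choices of $N'$ and $k$.
Any such choices, with $t_{j,n}=N_j/n$, give the two limits in the statement.

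\emph{Keeping the simplex empty.}
Let $m\le K-1$, and choose $N_1$ in any of these ways.
Suppose $N_1,\ldots,N_{j-1}$ satisfy \eqref{eq:tuned} and the differences $N_i-N_1$, for $1<i<j$, form a primitive system.
Apply Lemma~\ref{lem:sieve} to this system with $a=N_j^0-N_1$ and $v=v_j$.
After division by $n$, the differences and $a'$ converge to $t_2-t_1,\ldots,t_j-t_1$, uniformly in $a'$.
These limits and $v_j$ are linearly independent, so the hypothesis of the lemma holds for large $n$.
Take $N'=N_1+a'$, and let the lemma choose $k\in[k_0,k_0+n^{0.1}]$.
Then $N_j$ satisfies \eqref{eq:tuned}, and $N_j-N_1$ extends the primitive system.

At the end, every count vector in the convex hull of $N_1,\ldots,N_m$ has integer barycentric coordinates.
It is therefore a vertex.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attain}]
For sufficiency, write $\omega=\sum_{j\le m}\lambda_jt_j$ with $t_j\in S_r$ and $m$ minimal.
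The weights are then positive and the points are affinely independent.
Take the types of Proposition~\ref{prop:realize}.
Let $\cA_n$ be the set of these types in (i), and their convex hull in (ii).
In both cases $\cA_n$ contains no other type, so $\omega_{\cA_n}\to\omega$.
Also $L(\cA_n)/n\to r$ by \eqref{eq:tail}.

For necessity, suppose the two limits hold along a subsequence.
Pass to a further subsequence along which the conditioned law of $\Pemp$ converges weakly to a law $\nu$.
By \eqref{eq:tail}, $r_{\cA_n}\to r$ and $\nu$ is supported on $S_r$.
Its mean is $\omega$, so $\omega\in\conv(\supp\nu)\subseteq\conv_K(S_r)$.

Now let the sets be convex, and suppose $\supp\nu$ contains $K$ affinely independent points.
Each is a limit of types in $\cA_n$.
For large $n$, the set $\cA_n$ then contains all distributions in a fixed neighborhood of their centroid $\bar t$.
In particular it contains types that converge to $\bar t$, so $r\le I(\bar t)$.
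Strict convexity gives $I(\bar t)<r$, a contradiction.
Hence $\supp\nu$ lies in an affine space of dimension at most $K-2$.
Carath\'eodory's theorem in that space gives $\omega\in\conv_{K-1}(S_r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hollow}]
Let $U:=\{t:I(t)\ge r\}$.
For every $m$,
\begin{equation}
\label{eq:shrink}
  \conv_m(S_r)=\conv_m(U)\cap\{t:I(t)\le r\}
\end{equation}
The inclusion from left to right is convexity of $I$.
For the other, let $\omega=\sum_j\lambda_ju_j$ with $u_j\in U$.
The case $I(\omega)=r$ is trivial, so let $I(\omega)<r$.
Choose $s_j\in(0,1]$ with $\omega+s_j(u_j-\omega)\in S_r$.
Then $\omega$ is the mixture of these points with weights proportional to $\lambda_j/s_j$.

\emph{Outside the window.}
Let $t\in U$ give positive mass to two letters $x$ and $y$.
By convexity, $I$ is nondecreasing from $t$ in at least one of the directions $\pm(\delta_x-\delta_y)$.
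Follow that direction until the support shrinks, and repeat.
This joins $t$ to a point mass by a path in $U$.
If \eqref{eq:window} fails, then either some point mass is not in $U$, or the segment between two point masses lies in $U$.
In both cases $U$ has at most $K-1$ connected components.

The Fenchel--Bunt theorem states that if a compact subset of $\mathbb{R}^d$ has at most $d$ components, then every point of its convex hull is a mixture of at most $d$ of its points \cite[Theorem~18]{eggleston1958}.
With $d=K-1$ it gives $\conv_K(U)=\conv_{K-1}(U)$.
By \eqref{eq:shrink}, $\cH_r$ is empty.

\emph{Inside the window.}
Write $M=M_r$.
All point masses lie in $U$, so $\conv_K(S_r)=\{t:I(t)\le r\}$ by \eqref{eq:shrink}.
We claim that if $u\in U$ and the letter $y$ maximizes $u(y)/P(y)$, then
\begin{equation}
\label{eq:corner}
  u(x)\le u(y)\,M(y,x)\qquad\text{for all }x\ne y
\end{equation}

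For a nonzero vector $w\ge0$ let $\Phi(w):=\|w\|\,[I(w/\|w\|)-r]$, a convex function of $w$.
Let $w$ be the multiple of $u$ with $w(y)=P(y)$.
Then $0\le w\le P$ and $\Phi(w)\ge0$.
Fix $x\ne y$.
By convexity, each coordinate $z\notin\{x,y\}$ in turn can be moved to $0$ or to $P(z)$ without decreasing $\Phi$.
Suppose one of them ends at $P(z)$.
Moving the coordinate $x$ in the same way then yields the restriction of $P$ to a set $G$ of at least two letters.
There $\Phi=P(G)[-\log P(G)-r]$, which is negative by \eqref{eq:window}, a contradiction.
So all these coordinates end at zero, and $\Phi(w(y)\delta_y+w(x)\delta_x)\ge0$.
Since $w(x)/w(y)\le P(x)/P(y)$, the definition of $M$ gives \eqref{eq:corner}.

Now let $t$ be a mixture of at most $K-1$ points of $U$.
Choose a maximizing letter for each point, and let $x$ be a letter chosen for none.
By \eqref{eq:corner} each of the points satisfies $u(x)\le(uM)(x)$, so $t(x)\le(tM)(x)$.
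Conversely, suppose $t(x)\le(tM)(x)$ for some $x$, and write $t(x)=\kappa\,(tM)(x)$ with $\kappa\in[0,1]$.
Then
\[
  t=\sum_{y\ne x}t(y)\,\bigl[\delta_y+\kappa M(y,x)\,\delta_x\bigr]
\]
Each bracket is a positive multiple of a point of $U$, so $t\in\conv_{K-1}(U)$.
The right side of \eqref{eq:hollow} is thus the set of distributions outside $\conv_{K-1}(U)$.
It is disjoint from $U$, so it lies in $\{t:I(t)\le r\}$.
Now \eqref{eq:shrink} gives \eqref{eq:hollow}.

If $t\in\cH_r$, then $t$ is positive and $tM\le(1-\eta)t$ for some $\eta>0$.
Hence $M^k\to0$, and the spectral radius is below one.
If the spectral radius is below one, then $(\mathrm{Id}-M)^{-1}=\sum_{k\ge0}M^k$ is nonnegative and invertible.
The vector $t(\mathrm{Id}-M)$ is positive exactly when $t$ is a combination of the rows of this inverse with positive coefficients.
These distributions form the stated open simplex.
\end{proof}

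\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
The marginals converge along a subsequence.
By Theorem~\ref{thm:attain} and \eqref{eq:limit-tc}, the largest limit is therefore $r$ minus the least rate on $\conv_{K-1}(S_r)$.
By symmetry $P\in\conv_K(S_r)$.
The window is $\log(K/2)<r\le\log K$, and in it $r=\log K-h(a)$ for a unique $a\in[0,1/2)$.
The off-diagonal entries of $M_r$ equal $a/(1-a)$, so \eqref{eq:hollow} reads $\cH_r=\{t:\min_xt(x)>a\}$.
Thus $\cH_r$ is empty for $r\le\log K-h(1/K)=(1-1/K)\log(K-1)$, and the least rate is zero there.

For $a\le1/K$, the entropy of a distribution with $\min_xt(x)\le a$ is at most $h(a)+(1-a)\log(K-1)$.
Equality holds when one letter has mass $a$ and the others share the rest equally.
That distribution has rate $r-(1-a)\log(K-1)\le r$, so it lies in $\conv_{K-1}(S_r)$ and minimizes the rate there.
\end{proof}

\subsection{Proof for Section~\ref{sec:classical}}

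\begin{proof}[Proof of Proposition~\ref{prop:height}]
A list of more than $2B$ integers in $[-B,B]$ with sum zero has a nonempty proper sublist with sum zero.
This is clear if a term is zero.
Otherwise order the terms so that a positive one follows each nonpositive partial sum and a negative one follows each positive partial sum.
The partial sums that precede a term take at most the $2B$ values $-B+1,\ldots,B$, so two of them coincide.

Among the mixtures of types in $\cA$ with mean $\om$, choose one that minimizes the mean squared Euclidean norm.
Let $N$ and $N'$ be count vectors in its support.
Write $N'-N=\sum_{i=1}^k(\delta_{x_i}-\delta_{y_i})$ with $k=\|N'-N\|/2$, so that no letter occurs with both signs.
The integers $\ell(x_i)-\ell(y_i)$ sum to zero, so the indices split into zero-sum blocks of size at most $2B$.

Suppose $k>2BK$.
Then there are more than $K$ blocks, and two of them share a letter $x_i$.
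Let $u$ be the sum of the terms $\delta_{x_i}-\delta_{y_i}$ over one of these two blocks, and let $u'=N'-N-u$.
The vectors $u$ and $u'$ have no coordinate of opposite sign and share a positive coordinate, so $\ip{u}{u'}>0$.
Both $N+u$ and $N+u'$ lie coordinatewise between $N$ and $N'$ and satisfy the equation.
Their sum is $N+N'$, and the sum of their squared norms is smaller by $2\ip{u}{u'}$.
Moving equal small masses from $N$ and $N'$ to them contradicts minimality.

The types in the support are therefore within $4BK/n$ of one another.
By Carath\'eodory's theorem $\om$ is a mixture of at most $K$ of them, and their coordinatewise minimum has mass at least $1-2BK^2/n$.
Proposition~\ref{prop:reduce}(i) and Lemma~\ref{lem:js} give the upper bound.

For the lower bound take $\ell=(B,B-1,0)$ and $nc=B(B-1)$.
The only solutions are $(B-1,0,n-B+1)$ and $(0,B,n-B)$.
At equal weights the first two letters contribute $(B-\frac12)\log2$ to \eqref{eq:js-letters}.
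Proposition~\ref{prop:reduce}(ii) then gives $\TC(\cA)\ge(B-2)\log2$.
\end{proof}

\end{document}
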